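# Backward Coupling for Empirical Q-Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Q-value iteration (EQVI) replaces each expectation in Q-value iteration by an average of $n$ fresh samples. We ask when the sampling noise erases the initial guess exactly, in finite time and up to an additive constant. We show that this happens for every cost function if and only if every stationary policy is unichain and aperiodic. This holds for every $n$ and every discount factor, including one, and on $N$ states a suitable block of $2N^4$ iterations suffices, whatever the costs. For undiscounted communicating problems we also give a necessary and sufficient condition for each individual cost function. It shows that EQVI can forget its initial guess when exact value iteration does not. If no state has two optimal recurrent actions, we then identify the limit as $n\to\infty$. The iterates perform a reflected Brownian motion on the set of periodic points of the Bellman operator, and the reflection biases the estimated average cost by a term of order $1/n$.

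## 1. Introduction

Empirical Q-value iteration was studied by Kalathil, Borkar and Jain [11], and earlier as phased Q-learning by Kearns and Singh [13]. It has no step size: each iteration applies the Bellman operator of a freshly sampled transition kernel. The analysis in [11] rests on an unusual idea. An iterate is the value of a finite horizon control problem in the sampled environment. If the optimal trajectories from all states merge, as in the backward coupling of Propp and Wilson [19], then differences of values no longer depend on the terminal cost, which is the initial guess.

Whether they merge is a delicate matter, because the optimal controller sees the sampled environment in advance. It is argued in [11] that two trajectories meet under any control, provided that all stationary policies are irreducible and aperiodic. Example 6.2 below shows that a time-dependent control can keep them apart forever. The almost sure convergence of the forward iterates asserted there also fails (Example 6.1). This leaves a natural question: *does backward coupling actually occur for EQVI, and if so, what does it produce?*

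We prove that it occurs, under a weaker hypothesis that is also necessary, and that discounting is not needed. The relative values therefore have a unique stationary law, which can be sampled exactly. We then describe this law for large $n$ in the undiscounted case. Together these results address the question on average cost problems raised at the end of [11].

The proof of coupling uses optimality in an essential way. We give almost every state-action pair its worst possible successor, and make exceptions along one guiding trajectory. A controller who knows the future then does best by joining the guide. The construction is in the spirit of the modification arguments for coalescence of geodesics in first-passage percolation [15].

For background on Markov decision processes (MDPs) we refer to [20]. Section 2 states the results and compares them with earlier work. Sections 3–5 contain the proofs, Section 6 gives examples, and Section 7 concludes.

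## 2. Preliminaries and Main Results

### 2.1. MDPs

Consider an MDP with a state space $\mathbb S$ of size $N\ge2$, a finite action space $\mathbb A$, a kernel $p$, a real cost $c(s,a)$ and a discount factor $\gamma\in(0,1]$. Write $pV(s,a)=\sum_{s'}p(s'|s,a)V(s')$. The Bellman operator is
$$TV(s)=\min_a\,[c(s,a)+\gamma\, pV(s,a)].$$
We write $\|\cdot\|$ for the sup norm, $\operatorname{sp}(V)=\max V-\min V$ for the span, and $[V]$ for the class of $V$ modulo additive constants.

An *edge* is a triple $(s,a,s')$ with $p(s'|s,a)>0$, and its cost is $c(s,a)$. The edges form a directed multigraph $\mathcal G$ on $\mathbb S$. The MDP is *communicating* if $\mathcal G$ is strongly connected. Its optimal average cost $g$ is then independent of the initial state. Let $p_{\min}$ be the least positive transition probability.

### 2.2. EQVI and Backward Coupling

For $k\in\mathbb Z$, let $\widehat p_k(\cdot|s,a)$ be the empirical law of $n$ samples from $p(\cdot|s,a)$. As in [11], all samples are independent. Let $\widehat T_k$ be the Bellman operator of $\widehat p_k$. EQVI is the recursion
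$$\widehat Q_{k+1}=c+\gamma\,\widehat p_k\widehat V_k,\qquad \widehat V_k(s)=\min_a\widehat Q_k(s,a).$$
Thus $\widehat V_{k+1}=\widehat T_k\widehat V_k$. Since $[\widehat V_k]$ and $\widehat p_k$ determine $[\widehat Q_{k+1}]$, we work with $\widehat V_k$.

A map $F$ has *rank one* if $[FV]$ does not depend on $V\in\mathbb R^{\mathbb S}$. This property survives composition with a Bellman operator on either side. Define
$$\tau=\inf\{k\ge1:\ \widehat T_{-1}\circ\cdots\circ\widehat T_{-k}\text{ has rank one}\}.$$
We say that EQVI *couples* if $\tau<\infty$ almost surely.

A *table* is a map $\delta:\mathbb S\times\mathbb A\to\mathbb S$ such that each $(s,a,\delta(s,a))$ is an edge. Its operator is $T_\delta V(s)=\min_a[c(s,a)+\gamma V(\delta(s,a))]$. A *word* is a sequence $\boldsymbol\delta=(\delta_0,\dots,\delta_{L-1})$ of tables, with operator $T_{\delta_0}\circ\cdots\circ T_{\delta_{L-1}}$. For every $n$, every table is sampled with positive probability. The consequences of a rank one word are standard [16, 19], and we recall their proof in the Appendix.

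**Proposition 2.1.** *Suppose that some word of length $L$ has rank one.*

1. *EQVI couples, and $\mathbb P(\tau>k)\le(1-p_{\min}^{\,nLN|\mathbb A|})^{\lfloor k/L\rfloor}$.*
2. *Let $\nu_n$ be the law of $[W]=[\widehat T_{-1}\cdots\widehat T_{-\tau}0]$. It is purely atomic and is the unique invariant law of $[\widehat V_k]$. The law of $[\widehat V_k]$ is within $\mathbb P(\tau>k)$ of $\nu_n$ in total variation.*
3. *If $\gamma=1$, then $\widehat V_k/k$ converges almost surely to a constant $g_n$, and*
$$\|\mathbb E\widehat V_k-kg_n\|\le\|\widehat V_0\|+2\,\mathbb E\operatorname{sp}(W)<\infty.\tag{2.1}$$
*If also $Th=h+g$, then $0\le g-g_n\le\operatorname{sp}(h)\sqrt{\log(N|\mathbb A|)/(2n)}$.*

Our first main result says when such words exist.

**Theorem 2.1.** *Fix $p$, $\gamma\in(0,1]$ and $n\ge1$. The following are equivalent.*

1. *Every deterministic stationary policy has exactly one recurrent class, and this class is aperiodic.*
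2. *For every cost function, some word of length $2N^4$ has rank one.*
3. *EQVI couples for every cost function.*

In particular, under condition 1 the relative values mix at a rate bounded uniformly over all costs and discount factors.

Without discounting we can decide each cost function separately. Let $\lambda$ be the least mean cost of a cycle in $\mathcal G$. Call an edge *tight* if it lies on a cycle of mean cost $\lambda$. The tight edges form disjoint strongly connected subgraphs, the *tight components*. Let $E$ be the largest set in which every state has an action whose edges are all tight and all end in the set. From $E$, the controller obtains the average cost $\lambda$ without any risk.

**Theorem 2.2.** *Let $\gamma=1$ and $n\ge1$, and let the MDP be communicating. Suppose that*

- *$\mathcal G$ is aperiodic, and*
- *$E$ is empty or is contained in a single aperiodic tight component.*

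*Then some word has rank one, so EQVI couples. If either condition fails, there are two initial guesses for which $\operatorname{sp}(\widehat V_k-\widehat V'_k)$ stays above a positive constant, whatever the samples. Moreover, $E$ is empty if and only if $\lambda<g$.*

So on an aperiodic graph, EQVI couples as soon as good luck can lower the average cost. The optimal policy may be periodic or have several recurrent classes. Exact value iteration remembers its initial guess in those cases, which raises the question of which of its limits EQVI selects.

### 2.3. The Limit Without Discounting

Call $(s,a)$ *critical* if some deterministic stationary policy plays $a$ at $s$ and has $s$ in a recurrent class of average cost $g$.

**Assumption 2.1.** *We have $\gamma=1$, the graph $\mathcal G$ is strongly connected and aperiodic, and no state has two critical actions.*

The last condition holds for Lebesgue-almost every $c$, since the linear program over occupation measures then has a unique solution. Strict complementarity for that program gives, for any $c$, a vector $h$ such that
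$$\widetilde c(s,a):=c(s,a)-g+ph(s,a)-h(s)\ge0,$$
with equality exactly at the critical pairs. Fix such an $h$.

The critical actions define a Markov matrix $P$ on the critical states, all of which are recurrent. Let $C_1,\dots,C_m$ be the cyclic subclasses of its recurrent classes. We call them *phases*. Let $\rho$ be the permutation such that $P$ moves $C_i$ to $C_{\rho(i)}$. Let $\mu_i$ be the stationary law conditioned on $C_i$, so that $\mu_iP=\mu_{\rho(i)}$. Define $\sigma_i^2$ as the average, over $j$ in the $\rho$-orbit of $i$, of
$$\sum_{s\in C_j}\mu_j(s)^2\operatorname{Var}_{P(s,\cdot)}(h).\tag{2.2}$$

By a theorem of Schweitzer and Federgruen [21] (see also [1, Theorem 1.1]), there is an integer $d$ such that $T^{dk}V-dkg$ converges for every $V$. We take $d$ divisible by the order of $\rho$. The limits form the set
$$\mathcal H=\{V:\ T^dV=V+dg\}.$$
Put $x_i(V)=\mu_i(V-h)$. The map $x$ is an isometry from $\mathcal H$ onto a polyhedron $D\subset\mathbb R^m$, which modulo constants is a polytope of dimension $m-1$ (see [22, 1] and Lemma 5.1).

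For a path $f$ in $\mathbb R^m$, call a path $y$ *admissible* if it takes values in $D$ and every coordinate of $f-y$ is nonnegative and nondecreasing. Let $\Gamma(f)$ be the largest admissible path (Lemma 5.2). It is the reflection of $f$ in $D$, with each coordinate pushed down as little as possible. Let $B$ have independent Brownian coordinates with variances $\sigma_i^2t$.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds and that some $\sigma_i>0$. Then EQVI couples for every $n$, and the following hold as $n\to\infty$.*

1. *Let $\widehat V_0\to V\in\mathcal H$ and $k_t=d\lfloor nt/d\rfloor$. Then $\widehat V_{k_t}-k_tg$ converges in law, uniformly on bounded time intervals, to $x^{-1}\big(\Gamma(x(V)+B)(t)\big)$.*
2. *Modulo constants, this limit process has a unique invariant law $\nu$, and $\nu_n\to\nu$ weakly. If all $\sigma_i>0$, the support of $\nu$ is the whole of $[\mathcal H]$.*
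3. *We have $n(g-g_n)\to\kappa<\infty$, where $\kappa$ is the mean pushing rate of any coordinate of the stationary reflected process. Moreover, $\kappa>0$ if and only if $m\ge2$.*
4. *If $m=2$, then $x_1-x_2$ ranges over an interval, of length $\Delta$ say. It is uniform on this interval under $\nu$, and $\kappa=(\sigma_1^2+\sigma_2^2)/(2\Delta)$.*

The reason is that the phases accumulate independent noise, and nothing pulls their values together until it pays to switch phase. Each switch exploits the sampled environment and lowers the estimated cost.

### 2.4. Comparison with Earlier Work

For $\gamma<1$, convergence of EQVI in law follows from contraction [3, 7, 2]. For average cost, Gupta, Jain and Glynn [7] analyze the empirical iteration when $T$ is a strict contraction in span. Contraction uniformly over sequences of policies requires a scrambling condition on products of policy matrices, which is stronger than condition 1 of Theorem 2.1 [5, 14]. We use no contraction hypothesis, and we obtain exact coupling.

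The closest work is that of Mairesse [16] on products of random max-plus matrices, the setting to which $n=\gamma=1$ belongs. He relates coupling to the existence of a rank one product, now called the memory loss property. Merlet shows that this property is generic for max-plus matrices [17], and derives limit theorems from it for monotone homogeneous maps [18]. Genericity says nothing about a given MDP, whose matrices have many equal entries. Theorems 2.1 and 2.2 decide the property for sampled Bellman operators, and Theorem 2.1 bounds the word length independently of the numerical data.

With decreasing step sizes, relative Q-learning converges to the solution set of the optimality equation [23]. For constant step sizes and $\gamma<1$, a bias caused by ties between actions is analyzed in [24]. The bias in Theorem 2.3 needs no ties. Diffusion along a smooth manifold of fixed points is treated by Katzenberger [12], whereas here the boundary produces the effect. A ratio of variance to width, as in part 4, also governs certain products of $2\times2$ random matrices [6].

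## 3. Proof of Theorem 2.1

We first set up notation for paths. We then build a word that flattens every terminal cost (Lemma 3.1), and a word that sends optimal paths through one point (Lemma 3.2).

A *path* of a word $\boldsymbol\delta$ of length $L$ is a walk in $\mathcal G$ with $s_{t+1}=\delta_t(s_t,a_t)$. Given $\varphi\in\mathbb R^{\mathbb S}$, give each edge the weight
$$w(s,a,s')=c(s,a)+\gamma\varphi(s')-\varphi(s).$$
In the variable $u=V-\varphi$, the operator of the word becomes
$$U_{\boldsymbol\delta}u(s)=\min_{\text{paths from }s}\Big[\sum_{t<L}\gamma^tw_t+\gamma^Lu(s_L)\Big],\tag{3.1}$$
where $w_t$ is the weight of the edge used at time $t$. We allow $u$ to take the value $+\infty$. Let $\chi_y$ equal $0$ at $y$ and $+\infty$ elsewhere, and call the vectors $U_{\boldsymbol\delta}\chi_y$ the *columns* of the word. Then
$$U_{\boldsymbol\delta}u=\min_y\,[\gamma^Lu(y)+U_{\boldsymbol\delta}\chi_y].\tag{3.2}$$

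Suppose that every state of some set has a walk of length $\ell$ to $y$ in a given subgraph. Then a single word of length $\ell$ has such a path from each of these states. Indeed, at time $t$, give each state having such a walk of length $\ell-t$ the first edge of one. The other entries are free. We say that the word *steers* the set to $y$. By Wielandt's bound, a strongly connected aperiodic subgraph allows any $\ell\ge(N-1)^2+1$. Put $q=N^2$.

Assume condition 1, and for now let $\gamma<1$. Choose $\varphi$ to be the fixed point of the contraction
$$\varphi(s)=\min_a\Big[c(s,a)+\gamma\max_{s':\,p(s'|s,a)>0}\varphi(s')\Big].$$
Let the policy $\pi$ attain the minima, and let the table $\bar\delta$ attain the maxima. Call the edges $(s,a,\bar\delta(s,a))$ *default edges*. Then
$$w\ge0\text{ on default edges},\qquad w\le0\text{ on all edges }(s,\pi(s),s').\tag{3.3}$$
Let $R$ be the recurrent class of $\pi$. Let $-\eta\le0$ be the least weight of a $\pi$-edge in $R$. Define
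$$F(u)=\inf\Big[\sum_{t<j}\gamma^{t-j}w_t+u(s_j)\Big],$$
where the infimum is over walks of any length $j\ge0$ that start in $R$ and use only default edges. Deleting a loop does not increase this expression, so the infimum is attained with $j<N$. Say that $u$ is *$b$-flat* if $\max_Ru\le F(u)+b$.

**Lemma 3.1.** *Some word of length $N^3$ maps every real vector to an $N^3\eta$-flat vector.*

*Proof.* We use only tables that agree with $\bar\delta$ outside the pairs $(s,\pi(s))$, $s\in R$. Any such table satisfies
$$\max_RU_\delta u\le\gamma\max_Ru,\qquad F(U_\delta u)\ge\gamma F(u)-\eta.\tag{3.4}$$
The first inequality follows by playing $\pi$. For the second, $F(U_\delta u)$ is the cost of a default walk from $R$ followed by one edge of $\delta$. If the last edge is a default edge, this cost is at least $\gamma F(u)$. Otherwise that edge ends at some $s'\in R$, and the cost is at least $-\eta+\gamma u(s')\ge-\eta+\gamma F(u)$. Hence such a table maps $b$-flat vectors to $(b+\eta)$-flat vectors, for $b\ge0$.

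Next, any one vector $u$ can be made $q\eta$-flat by $q$ such tables. If $F(u)=\infty$, any tables will do, by (3.4). Otherwise take a walk of length $j<N$ attaining $F(u)$. Steer $R$ to its starting point along $\pi$-edges in $q-j$ steps, and then use $\bar\delta$ for $j$ steps. The image $u'$ satisfies $\max_Ru'\le\gamma^qF(u)$. By (3.4) it also satisfies $F(u')\ge\gamma^qF(u)-q\eta$.

Start with the empty word. For each $y$ in turn, prepend $q$ tables that make the current column $y$ $q\eta$-flat. At the end all columns are $Nq\eta$-flat. Flatness is preserved by adding constants and taking minima, so (3.2) finishes the proof. ∎

**Lemma 3.2.** *There is a word $\boldsymbol\delta$ of length $\ell=N+N^2+N^4$ such that $[U_{\boldsymbol\delta}u]$ is the same for all real $N^3\eta$-flat vectors $u$.*

*Proof.* Let $R_0=R$. Obtain $R_{j+1}$ from $R_j$ by adding the states at which every action has an edge into $R_j$. These sets exhaust $\mathbb S$. Otherwise the remaining states would be closed under some choice of actions, and combining that choice with $\pi$ on $R$ would give two recurrent classes. The *level* of $s$ is the least $j$ with $s\in R_j$. It is less than $N$.

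Put $t_0=N+q$. Choose a cycle of $\pi$-edges in $R$, of length at most $N$, containing an edge of weight $-\eta$. Let the guide $z_{t_0},\dots,z_\ell$ go round this cycle, starting with that edge. It uses the edge at least $N^3$ times.

For $t\ge t_0$ put $Z_t=\{z_t\}$. For $t<t_0$, let $Z_t$ be the set of states in $R$ having a $\pi$-walk of length $t_0-t$ to $z_{t_0}$. Then $Z_t=R$ for $t\le N$. Let $\delta_t$ agree with $\bar\delta$, with two exceptions:

- **(A)** At each state of level between $1$ and $N-t$, every action leads to a lower level.
- **(B)** At each $s\in Z_t$, the action $\pi(s)$ leads into $Z_{t+1}$.

We claim that every path can be replaced, at no greater cost, by a path from the same state that is at $z_{t_0}$ at time $t_0$.

By (A), every path has $s_t\in Z_t$ for some $t\le N$. Let $t_-$ be the last time $t\le t_0$ with $s_t\in Z_t$. We may suppose that $t_-<t_0$. Let $t_+$ be the next such time, if there is one.

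From $t_-$ until $t_+$, or until $\ell$ if there is no $t_+$, the path uses only default edges. Indeed, an edge of type (B) could occur in this stretch only at time $t_-$, and it would lead into $Z_{t_-+1}$. An edge of type (A) would force a later visit to $R$ by time $N$. Both contradict the choice of $t_-$.

Now play $\pi$ from time $t_-$ instead. By (B), the new path stays in the sets $Z_t$, and by (3.3) its weights are nonpositive. If $t_+$ exists, the new path rejoins the old one at that time, and it replaces a stretch of nonnegative weights. If not, the old path costs at least $\gamma^\ell F(u)$ from time $t_-$ on, while the new one costs at most
$$\gamma^\ell\big(\max_Ru-N^3\eta\big)\le\gamma^\ell F(u).$$
This proves the claim.

The minimum in (3.1) therefore splits at $(t_0,z_{t_0})$ into a term depending only on $s$ and a term depending only on $u$. ∎

*Proof of Theorem 2.1.* (1⇒2) For $\gamma<1$, put the word of Lemma 3.2 in front of that of Lemma 3.1. The result has rank one and length $N+N^2+N^3+N^4\le2N^4$, and we pad it arbitrarily. There are finitely many words of length $2N^4$, so one of them has rank one along a sequence $\gamma\uparrow1$. By continuity it has rank one at $\gamma=1$.

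(2⇒3) This is Proposition 2.1.

(3⇒1) Suppose that a policy $\pi$ violates condition 1. Its recurrent states then contain two distinct cyclic subclasses $C$ and $C'$. Take $c(s,a)=\mathbf 1\{a\ne\pi(s)\}$. On vectors with values in $[0,1]$, the policy $\pi$ is greedy for every sampled operator. Let $k$ be a multiple of the periods of $\pi$. Any $k$ sampled operators map $0$ to $0$, and map $\mathbf 1_C$ to a vector equal to $\gamma^k$ on $C$ and to $0$ on $C'$. Hence $\tau=\infty$. ∎

## 4. Proof of Theorem 2.2

Let $\operatorname{dist}_\lambda(y,s)$ be the shortest walk distance for the edge costs $c-\lambda$. Put
$$\varphi(s)=-\frac1N\sum_y\operatorname{dist}_\lambda(y,s),\qquad w(s,a,s')=c(s,a)-\lambda+\varphi(s')-\varphi(s).$$
The weight is the average over $y$ of the nonnegative numbers
$$c(s,a)-\lambda+\operatorname{dist}_\lambda(y,s)-\operatorname{dist}_\lambda(y,s').$$
The term $y=s'$ is positive unless the edge is tight. The weights on a cycle of mean cost $\lambda$ sum to zero. So $w\ge0$, with equality exactly on tight edges. Choose $0<w_0\le w_1$ so that all positive weights lie in $[w_0,w_1]$. After subtracting $\lambda$ at each step, (3.1) and (3.2) hold with these weights.

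The average cost of a recurrent class is $\lambda$ plus the stationary mean of $w$. It equals $\lambda$ exactly when all edges of the class are tight. Hence $E\ne\emptyset$ if and only if $g=\lambda$.

### 4.1. Sufficiency

It is enough to show that any two real vectors $u,u'$ can be *merged*, that is, mapped by one word to vectors differing by a constant. Indeed, a column that is finite at some $y$ becomes finite everywhere when we prepend a word steering $\mathbb S$ to $y$. Treating the columns in turn, we make each one finite or identically $+\infty$. We then merge the finite columns one by one, and (3.2) gives rank one.

Let $E_0=\mathbb S$. Let $E_{j+1}$ consist of the states of $E_j$ having an action whose edges are all tight and all end in $E_j$. Then $E_N=E$. Choose a table $\bar\delta$ that gives every action at $s\in E_j\setminus E_{j+1}$ an edge that is not tight or that leaves $E_j$. Outside $E$, a tight edge of $\bar\delta$ lowers $j$. Therefore
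$$\text{any $N$ consecutive edges of $\bar\delta$ starting outside $E$ have total weight at least }w_0.\tag{4.1}$$

*Case 1: $E=\emptyset$.* Let $b$ bound the spans of $u$ and $u'$. Choose a multiple $\ell$ of $N$ with
$$w_0\ell/N>qw_1+b.\tag{4.2}$$
Let a guide $z_q,\dots,z_{q+2\ell}$ go round a tight cycle. Use $q$ tables to steer $\mathbb S$ to $z_q$. At each later time use $\bar\delta$, modified at one entry to contain the guide's current edge.

Joining and following the guide costs at most $qw_1+\max u$. By (4.1) and (4.2), an optimal path must meet the guide during $[q,q+\ell]$ and again during $[q+\ell,q+2\ell]$. Between these meetings it may follow the guide, which has weight zero. So from every state some optimal path passes through $(q+\ell,z_{q+\ell})$. The same holds for $u'$, and the two vectors are merged.

*Case 2: $E$ is nonempty and lies in an aperiodic tight component $\mathcal K$.* Let $a(y)$ be the least weight of a walk from $\mathcal K$ to $y$, and put $F(u)=\min_y[a(y)+u(y)]$. Then $F(u)\le\min_Eu$. No table can decrease $F$, by the triangle inequality. No table can increase $\max_Eu$, by the definition of $E$.

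Steer $\mathcal K$ along tight edges to the start of a walk attaining $F(u)$, and then follow that walk. The image of $u$ has maximum at most $F(u)$ on $E$. It is therefore constant on $E$, and keeps this constant under all further tables.

Do the same for the current image of $u'$. After subtracting constants, we may assume that $u$, $u'$ and all their images vanish on $E$. Choose $b$ and $\ell$ for these vectors as in (4.2).

Now steer $\mathbb S$ to a state of $E$ in $q$ steps, and then use $\bar\delta$ for $\ell$ steps. The optimal cost for $u$ is at most $qw_1$. A path avoiding $E$ costs at least $w_0\ell/N-b>qw_1$. So an optimal path for $u$ visits $E$, where the remaining optimal cost is zero for both $u$ and $u'$. This gives $U_{\boldsymbol\delta}u'\le U_{\boldsymbol\delta}u$, and equality follows by symmetry.

### 4.2. Necessity

Suppose that $\mathcal G$ is periodic. Two runs that differ by the indicator of a cyclic class of $\mathcal G$ continue to differ by such an indicator.

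If the second condition fails, then $E$ meets two distinct cyclic classes $C,C'$ of the tight subgraph. Take $u=0$ and $u'=w_0\mathbf 1_C$. Let $k$ be a multiple of the periods of the tight components. For arbitrary samples, the $k$th iterate is the least expected value of total weight plus terminal cost.

The actions defining $E$ show that the iterate of $u$ vanishes on $E$, and that the iterate of $u'$ vanishes on $E\cap C'$. A walk of length $k$ from $C$ either uses an edge that is not tight or ends in $C$. So the iterate of $u'$ is at least $w_0$ on $E\cap C$. The span of the difference is at least $w_0$ for these $k$. It is nonincreasing, so the bound holds for all $k$. ∎

## 5. Proof of Theorem 2.3

Suppose that $\lambda=g$. Then every edge of $P$ is tight, so the potential $\varphi$ of Section 4 is constant on the successors of each critical state. Also $h-\varphi$ is $P$-harmonic, hence constant on each recurrent class. This makes every $\sigma_i$ zero. So $\lambda<g$ under our hypotheses, and Theorem 2.2 gives a rank one word.

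From now on we subtract $g$ from the costs, so that $g=0$. Write $e_i$ for the unit vectors of $\mathbb R^m$.

### 5.1. Three Lemmas

Parts (a)–(c) of the first lemma are essentially in [22, 1]. Part (d) shows that reflection occurs only at the boundary. The proof is in the Appendix.

**Lemma 5.1.**

- (a) *For $V\in\mathcal H$, the vector $V-h$ is constant on each phase, and the critical actions attain the minimum in $TV$.*
- (b) *For $V,V'\in\mathcal H$, we have $\max(V'-V)=\max_i\,(x_i(V')-x_i(V))$.*
- (c) *The set $D=x(\mathcal H)$ is a polyhedron with $0$ in its interior. It is closed under coordinatewise maxima and addition of constants. Spans are bounded on $\mathcal H$ and on $D$.*
- (d) *Let $V\in\mathcal H$, and suppose that $x(V)+\beta e_i\in D$ for some $\beta>0$. For $0\le j<d$ and $s\in C_{\rho^{-j-1}(i)}$, the critical action is the only minimizer in $T(T^jV)(s)$.*

Fix $b>0$ with $[-3b,3b]^m\subset D$, and fix a horizon $t^*$. Consider right-continuous paths $f$ with left limits and with jumps of norm at most $b$. Put $t_0=0$ and
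$$t_{j+1}=\inf\{t>t_j:\|f(t)-f(t_j)\|\ge b\}.$$
Define
$$z(t)=f(t)-f(t_j)-\|f(0)\|-2bj\qquad(t_j\le t<t_{j+1}).$$
This path is admissible, and $z(t)+[-2b,2b]^m\subset D$. If $J(f)$ counts the positive $t_j\le t^*$, then
$$K(f):=\sup_{t\le t^*}\|f(t)-z(t)\|\le2\|f(0)\|+4bJ(f).$$
In particular, $K$ is bounded in a uniform neighborhood of any continuous path.

The next lemma uses two familiar devices: minimal pushing in reflection problems [9, 8], and perturbation by a strict subsolution in switching problems [10].

**Lemma 5.2.** *There is a largest admissible path $\Gamma(f)$. Let $y$ be a path within distance $\varepsilon$ of $D$, with $f-y$ nonnegative and nondecreasing. If $\varepsilon/(2b)\le\theta\le1$, then $y^\theta=(1-\theta)y+\theta z$ is admissible, and*
$$y^\theta\ge y-\theta K(f),\qquad y^\theta(t)+v\in D\ \text{ whenever }\|v\|\le2b\theta-\varepsilon.\tag{5.1}$$
*If $\|f-f'\|\le2b$ on $[0,t^*]$, then*
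$$\|\Gamma(f)-\Gamma(f')\|\le\Big(1+\frac{\max\{K(f),K(f')\}}{2b}\Big)\|f-f'\|.\tag{5.2}$$

*Proof.* Admissible paths exist and lie below $f$. Since $D$ is closed and is closed under maxima, their pointwise supremum is admissible. The first part of (5.1) follows from $y-z\le f-z$. The second follows from convexity of $D$ and the cube around $z(t)$. For (5.2), apply (5.1) to $y=\Gamma(f')+f-f'$ with $\theta=\|f-f'\|/(2b)$, and then exchange $f$ and $f'$. ∎

An admissible path can be continued by $z$ minus a large constant, so $\Gamma$ does not depend on the horizon. Restriction and concatenation of admissible paths show that $\Gamma(x+B)$ is a Markov process. It is monotone in $x\in D$ and commutes with addition of constants. It is therefore nonexpansive in $x$, both in sup norm and in span.

Finally, $\operatorname{dist}(T^kV,\mathcal H)$ decreases to zero. By Dini's theorem,
$$\operatorname{dist}(T^kV,\mathcal H)\to0\quad\text{uniformly on sets of bounded span.}\tag{5.3}$$

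**Lemma 5.3.** *If $[W]$ has law $\nu_n$, then $\limsup_n\mathbb E\operatorname{sp}(W)<\infty$ and $\operatorname{dist}(W,\mathcal H)\to0$ in probability.*

*Proof.* Let $\zeta$ be the least entry of the $q$-step sampled transition matrix of the uniformly randomized policy. Using this policy to bound $\widehat V_q$ from above gives
$$\operatorname{sp}(\widehat V_q)\le q\operatorname{sp}(c)+(1-\zeta)\operatorname{sp}(\widehat V_0).\tag{5.4}$$
In stationarity $\zeta$ is independent of $\widehat V_0$, and $\mathbb E\zeta$ has a positive limit. So $\mathbb E\operatorname{sp}(W)\le q\operatorname{sp}(c)/\mathbb E\zeta$ for large $n$.

For fixed $k$, the stationary iterate $\widehat V_k$ then differs from $T^k\widehat V_0$ by $o(1)$ in probability. The second assertion follows from (5.3). ∎

**Remark 5.1.** Lemma 5.3 does not use uniqueness of critical actions. If all stationary policies are irreducible and aperiodic, as assumed in [11], then $[\mathcal H]$ is a single point [20, §8.5]. Undiscounted EQVI is then consistent as $k\to\infty$ and then $n\to\infty$, for both the relative values and the average cost.

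### 5.2. Convergence of the Process

Put $Y_i(k)=\mu_{\rho^{-k}(i)}(\widehat V_k-h)$. Let $\widehat P_k$ be the sampled version of $P$. Evaluating the critical actions gives
$$Y_i(k+1)-Y_i(k)=\mu_{\rho^{-k-1}(i)}(\widehat P_k-P)\widehat V_k-\ell_i(k),\qquad\ell_i(k)\ge0.\tag{5.5}$$
Here $\ell_i(k)$ is the $\mu_{\rho^{-k-1}(i)}$-average of the amount by which the critical action's value in $\widehat Q_{k+1}$ exceeds $\widehat V_{k+1}$.

Let $M(k)$ be the martingale formed by summing the first terms on the right of (5.5). We stop it when $\operatorname{dist}(\widehat V_k,\mathcal H)$ first exceeds $1$. Set
$$f_n(t)=Y(0)+M(k_t),\qquad y_n(t)=Y(k_t).$$

*Step 1: the iterates stay near $\mathcal H$.* Let $G_n$ be the event that $\|\widehat p_k-p\|\le n^{-1/3}$ for all $0\le k\le nt^*+d$. By Hoeffding's inequality, $\mathbb P(G_n^c)$ decays faster than any power of $n$. On $G_n$, each $\widehat T_k$ differs from $T$ by $O(n^{-1/3})$ on sets of bounded span.

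Given $\varepsilon\in(0,1)$, use (5.3) to choose $r$ such that $T^r$ maps the $1$-neighborhood of $\mathcal H$ into its $\varepsilon/2$-neighborhood. For large $n$, an iterate within $\varepsilon$ of $\mathcal H$ stays within $2\varepsilon$ for $r$ steps, and is then within $\varepsilon$ again.

Consequently there are deterministic $\varepsilon_n\to0$ with the following property on $G_n$. For each multiple $k\le nt^*$ of $d$, some $\bar V\in\mathcal H$ satisfies
$$\|\widehat V_{k+j}-T^j\bar V\|\le\varepsilon_n,\qquad\|\widehat Q_{k+j+1}-c-pT^j\bar V\|\le\varepsilon_n\qquad(0\le j<d).\tag{5.6}$$
In particular, for large $n$ the martingale is not stopped on $G_n$, and the jumps of $f_n$ are at most $b$. By Lemma 5.1(a), also $\ell_i\le2\varepsilon_n$.

*Step 2: the martingale.* The coordinates of an increment of $M$ use disjoint rows of samples, so they are conditionally independent. By (5.6) and Lemma 5.1(a), their conditional variances on $G_n$ are $1/n$ times the quantities (2.2), up to $o(1/n)$. Their conditional fourth moments are $O(n^{-2})$. The martingale functional central limit theorem [4, Theorem 7.1.4] gives $f_n\Rightarrow x(V)+B$.

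Burkholder's inequality bounds $\mathbb E\sup_{t\le t^*}\|f_n(t)\|^4$ uniformly in $n$. Moreover, $b^2J(f_n)$ is at most the sum of squared increments of $f_n$ along the stopping times $t_j\wedge t^*$. A second application of Burkholder's inequality gives
$$\limsup_n\mathbb E[K(f_n)^2;G_n]<\infty.\tag{5.7}$$

*Step 3: the reflection.* Fix $\theta\in(0,1]$. We claim that, for large $n$ and on $G_n$,
$$\|y_n-\Gamma(f_n)\|\le\theta K(f_n).\tag{5.8}$$
The path $y_n$ is within $\varepsilon_n$ of $D$, and $f_n-y_n$ is nonnegative and nondecreasing. So Lemma 5.2 gives $y_n\le\Gamma(f_n)+\theta K(f_n)$.

For the other direction put $y=\Gamma(f_n)^\theta$ and $\beta=2b\theta$. By (5.1), it suffices to show that $y_n\ge y$. This holds at time $0$, and we proceed by induction over blocks of $d$ iterations. During a block, coordinate $i$ of $y_n-y$ decreases by at most the sum of the $\ell_i$, which is at most $2d\varepsilon_n$. If that coordinate starts above $\beta/3$, it therefore stays nonnegative.

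Otherwise take $\bar V$ from (5.6), put $\bar x=x(\bar V)$, and evaluate $y$ at the start of the block. We have $y-\varepsilon_n\le\bar x$ by induction, and $y-\varepsilon_n+\beta e_i\in D$ by (5.1). Hence
$$\max\{\bar x,\ y-\varepsilon_n+\beta e_i\}=\bar x+\beta'e_i\in D,\qquad\beta'\ge\tfrac23\beta-2\varepsilon_n\ge\tfrac12\beta.$$
By convexity, $\bar x+\frac12\beta e_i\in D$.

The set of all $\bar V\in\mathcal H$ with this last property is compact modulo constants. On it, the strict advantage of the critical actions in Lemma 5.1(d) has a positive lower bound. For large $n$, (5.6) therefore gives $\ell_i=0$ throughout the block. This completes the induction and proves (5.8).

Since $\theta$ is arbitrary, (5.2), (5.7) and (5.8) give $y_n\Rightarrow\Gamma(x(V)+B)$. The jumps of $y_n$ tend to zero, so the limit is continuous. By (5.6) and Lemma 5.1(b), part 1 follows. By conditioning, it also holds for initial values that are independent of the samples and converge in law to an element of $\mathcal H$.

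### 5.3. The Stationary Law and the Bias

*Part 2.* Say $\sigma_1>0$, and let $R_D$ bound the span on $D$. For $x\in D$, consider the driving path $f(t)=x-2R_Dte_1$ on $[0,1]$.

The largest point of $D$ below $f(t)$ has first coordinate $f_1(t)$, because subtracting $2R_Dt$ from every coordinate of $x$ gives a point of $D$. Its other coordinates are nonincreasing in $t$. These points form an admissible path, which must be $\Gamma(f)$. At time $1$ the constraints on the other coordinates are redundant. So $\Gamma(f)(1)$ is the largest point of $D$ with first coordinate $x_1-2R_D$, and its class does not depend on $x$.

With positive probability, $B$ stays as close as we wish to $-2R_Dte_1$ on $[0,1]$. Normalize the starting points to have norm at most $R_D$ and apply (5.2). For any $\varepsilon>0$, two copies of the process driven by the same $B$ come within $\varepsilon$ in span in unit time, with a probability bounded below uniformly in their starting points. Their distance in span never increases, so it tends to zero almost surely. There is therefore at most one invariant law.

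By Lemma 5.3, the laws $\nu_n$ are tight and their limit points are supported on $[\mathcal H]$. By part 1, each limit point is invariant. Hence $\nu$ exists and $\nu_n\to\nu$.

Suppose that all $\sigma_i>0$. A straight path $f$ between two points of $D$ satisfies $\Gamma(f)=f$. By (5.2), the process reaches any nonempty open subset of $D$ at time $1$ with positive probability, from every starting point. So $\nu$ has full support.

*Part 3.* Write $\Lambda=x+B-\Gamma(x+B)$ for the pushing process. From a stationary start it has stationary increments, so $\mathbb E\Lambda_i(t)=\kappa t$. The constant is finite because $\Lambda\le K(x+B)$, which is integrable as in Step 2. It does not depend on $i$, because spans are bounded on $D$. By nonexpansiveness,
$$\mathbb E\,\Gamma(B)_1(t)=-\kappa t+O(1)\quad\text{uniformly in }t.$$

Start EQVI at $x^{-1}(0)$. The variables $y_n(t)$ are uniformly integrable: on $G_n$ use Step 2 and (5.8), and off $G_n$ they are $O(n)$. Hence $\mathbb EY_1(k_t)\to\mathbb E\,\Gamma(B)_1(t)$. By (2.1) and Lemma 5.3, $\mathbb EY_1(k_t)=k_tg_n+O(1)$, uniformly in $t$ and in large $n$. Thus
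$$\limsup_n|ng_n+\kappa|=O(1/t).$$
Letting $t\to\infty$ gives $ng_n\to-\kappa$.

If $m=1$, then $D=\mathbb R$ and $\kappa=0$. If $m\ge2$ and $\kappa=0$, then $x+B$ stays in $D$ forever. This is impossible, since $\sigma_1>0$ makes the span of $B$ unbounded.

*Part 4.* Suppose that $\Gamma(f)+\beta e_i\in D$ throughout an interval $[t_1,t_2]$, with $\beta>0$. Replacing $\Lambda_i(t)$ there by $\max\{\Lambda_i(t_1),\Lambda_i(t)-\beta\}$ preserves admissibility. By maximality, $\Lambda_i$ is constant on that interval.

For $m=2$ it follows that $\Lambda_1$ grows only when $x_1-x_2$ is at its upper endpoint, and $\Lambda_2$ only when it is at its lower endpoint. So $x_1-x_2$ is a driftless Brownian motion of variance $\sigma_1^2+\sigma_2^2$, reflected in an interval of length $\Delta$. Its invariant law is uniform, and each pushing process has mean rate $(\sigma_1^2+\sigma_2^2)/(2\Delta)$ [8, Chapter 5]. ∎

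## 6. Examples

**Example 6.1 (The forward iterates need not converge).** Take states $\{0,1\}$, one action, uniform transitions and $c(s)=s$. The difference $R_k=\widehat V_k(1)-\widehat V_k(0)$ satisfies
$$R_{k+1}=1+\gamma\zeta_kR_k,\qquad\zeta_k=\widehat p_k(1|1)-\widehat p_k(1|0).$$
The pattern $(\zeta_k,\zeta_{k+1})=(0,1)$ occurs infinitely often. So $R_k$ takes both values $1$ and $1+\gamma$ infinitely often, contrary to [11, Theorem 2.1]. It is the backward compositions that stabilize.

**Example 6.2 (Optimality is needed).** Take $\mathbb S=\mathbb Z/4\mathbb Z$ and $\mathbb A=\{0,1\}$, with the next state uniform on $\{s+a,s+a+1\}$. Every stationary policy has the cycle $s\to s+1$ of length $4$, and also a cycle of length $1$ or $3$. It is therefore irreducible and aperiodic.

At time $t$, play $a=1$ if $s-t$ is even and $a=0$ otherwise. Then $s_t-t$ never passes between $\{0,1\}$ and $\{2,3\}$. Trajectories from $0$ and $2$ never meet, whatever the samples, contrary to [11, Proposition 3.1]. Thus no word merges all paths, and there are arbitrarily long products of policy matrices that are not scrambling. Nevertheless, EQVI couples for every cost by Theorem 2.1.

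**Example 6.3 (A periodic optimal policy).** Take states $\{0,+1,-1\}$ and $\gamma=1$. At $0$, one may wait at cost $\alpha>0$, or move at no cost to a uniformly chosen state in $\{+1,-1\}$. From $\pm1$ one returns to $0$ at cost $\pm1$. The second action at these two states does the same at a higher cost. Here $g=0$, and the phases are $\{0\}$ and $\{+1,-1\}$.

The increments $R_k=\widehat V_k(0)-\widehat V_{k-1}(0)$ satisfy
$$R_{k+1}=\min\{\zeta_k-R_k,\ \alpha\},$$
where $\zeta_k$ is the mean of $n$ random signs. Exact value iteration can oscillate forever with any amplitude up to $\alpha$. For EQVI we have $\sigma_1^2=\sigma_2^2=1/2$ and $\Delta=2\alpha$. By Theorem 2.3, the stationary law of $R_k$ tends to the uniform law on $[-\alpha,\alpha]$, and
$$g_n\sim-\frac1{4\alpha n}.$$
Runs started with $R=0$ and $R=\alpha/2$ stay apart for at least $\lfloor\alpha/2\rfloor$ steps. So in Theorem 2.2, unlike Theorem 2.1, the word length cannot be bounded independently of the costs.

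## 7. Conclusions

Backward coupling is a true property of EQVI, and it requires neither discounting nor contraction. It holds for all costs exactly when all stationary policies are unichain and aperiodic. Without discounting it also holds for many problems on which exact value iteration has a continuum of limits. Under the hypotheses of Theorem 2.3, the algorithm diffuses among those limits.

Our bound on $\tau$ is uniform in the costs and the discount factor, but it is far too large for computation. It would be useful to find the typical size of $\tau$, and the optimal exponent in the word length $2N^4$. Theorem 2.3 does not cover states with several critical actions. The constructions also use synchronous updates with independent samples, so the asynchronous algorithm remains to be studied.

## Appendix

### Proof of Proposition 2.1

Each block of $L$ iterations realizes the given word with probability at least $p_{\min}^{\,nLN|\mathbb A|}$, independently over disjoint blocks. This gives part 1.

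The class $[\widehat V_k]$ has the same law as $[\widehat T_{-1}\cdots\widehat T_{-k}\widehat V_0]$, which equals $[W]$ when $\tau\le k$. This gives the total variation bound, and hence invariance and uniqueness. There are countably many finite sequences of empirical kernels, so $\nu_n$ is purely atomic.

For part 3, note that $\operatorname{sp}(W)\le\tau\operatorname{sp}(c)$ is integrable. Let $W_k$ be the backward limit at time $k$, normalized to vanish at a fixed state. Then $\widehat T_kW_k=W_{k+1}+\xi_k$, where $(\xi_k)$ is a stationary, ergodic and integrable scalar sequence. Nonexpansiveness gives
$$\Big\|\widehat V_k-W_k-\sum_{j<k}\xi_j\Big\|\le\|\widehat V_0-W_0\|.$$
The convergence and (2.1) follow, with $g_n=\mathbb E\xi_0$.

Jensen's inequality gives $\mathbb E\widehat V_k\le T^k\widehat V_0$, so $g_n\le g$. Also
$$\widehat T_kh\ge h+g-\max_{s,a}(p-\widehat p_k)h(s,a).$$
Iterating this and bounding the expected maximum by Hoeffding's lemma gives the last inequality. ∎

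### Proof of Lemma 5.1

Recall that $g=0$. Writing $(X_t,A_t)$ for the controlled chain, we have
$$T^kV(s)-h(s)=\min\mathbb E_s\Big[\sum_{t<k}\widetilde c(X_t,A_t)+(V-h)(X_k)\Big].\tag{A.1}$$

(a) If $V\le T^dV$, then $V-h\le P^d(V-h)$ on each phase. The matrix $P^d$ is irreducible there, so $V-h$ is constant there. For $V\in\mathcal H$ we have $TV\in\mathcal H$ and $x_i(TV)\le x_{\rho(i)}(V)$. Chaining $d$ such inequalities returns to $x_i(V)$, so all are equalities. Thus the critical actions attain the minimum.

(b) Use in (A.1) a $d$-periodic policy that is greedy along the orbit of $V$. Then
$$V'(s)-V(s)\le\mathbb E_s(V'-V)(X_{dk}).$$
The expected total $\widetilde c$-cost of this policy is finite, so eventually it visits only critical states. Let $k\to\infty$ and use (a). The reverse inequality is immediate.

(c) The set $\{V:V\le T^dV\}$ is a polyhedron, since $T^d$ is concave and piecewise affine. It is closed under maxima and addition of constants. For $V$ in this set, $T^{dk}V$ increases to an element of $\mathcal H$, and by the argument in (a) it does not change on the phases. So $D$ is the image of this set under $x$. Since $V-h$ is constant on phases, $D$ inherits closure under maxima as well.

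Let $x\in\mathbb R^m$ have span smaller than every positive value of $\widetilde c$. Set $V-h=x_i$ on $C_i$, and $V-h=\min_ix_i$ elsewhere. A walk of length $d$ from $C_i$ either ends in $C_i$ or uses a noncritical pair. So (A.1) gives $V\le T^dV$, and $x\in D$. Finally, inequality (5.4) for the exact kernel bounds the span of every periodic point of $T$.

(d) Let $V'=x^{-1}(x(V)+\beta e_i)$. Write $V_j=T^jV$ and $V'_j=T^jV'$, with $j$ taken modulo $d$. By (b), $V'_j-V_j\le\beta$. Put
$$\mathcal Z=\{(j,s):V'_j(s)-V_j(s)=\beta\}.$$
By (a), the points of $\mathcal Z$ with $s$ critical form the set $\mathcal Z_0=\{(j,s):s\in C_{\rho^{-j}(i)}\}$.

If $(j+1,s)\in\mathcal Z$ and $a$ is a minimizer in $TV_j(s)$, then $\beta\le p(V'_j-V_j)(s,a)$. So every successor $(j,s')$ lies in $\mathcal Z$.

Suppose that a noncritical minimizer exists at some point of $\mathcal Z_0$. Choose a greedy periodic policy that uses it there, and start from that point. The resulting chain stays in $\mathcal Z$ and has finite expected total $\widetilde c$-cost. It therefore has a recurrent class in $\mathcal Z$ that uses only critical pairs, and this class lies in $\mathcal Z_0$. The critical dynamics is irreducible on $\mathcal Z_0$, so the class contains the chosen point. The action there is noncritical, a contradiction. ∎
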